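# A Short Proof of Convergence for Variational Bayes Estimates of Mixing Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Titterington showed that, for a mixture of known densities, the variational Bayes iteration converges locally to the true mixing coefficients, almost surely in the large-sample limit. We give a proof in which one application of Jensen's inequality replaces the analysis of the Jacobian of the iteration. The proof covers starting values in any compact set of positive vectors. The same inequality, applied to the sample itself, shows that for each large sample size $n$ the iterates converge geometrically to a fixed point. This point lies within $O(1/n)$ of the maximum likelihood estimator.

## 1 Introduction

The variational Bayes method of Attias [1] fits a factorised approximation to a posterior distribution by updating the factors in turn. For mixtures of known densities, Wang and Titterington [2] proved that this iteration converges locally to the true parameter as the sample size grows. Following Peters and Walker [3], they differentiate the update, find the limit of its Jacobian, bound that limit above and below, and apply Taylor's theorem. The same strategy is used for other models in [4, 5] and, recently, in [6], where the Jacobian is controlled uniformly over a neighbourhood. General contraction criteria are given in [7, 8]; to apply them one must first verify correlation bounds or functional inequalities at a fixed point.

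Here we prove the main result of [2], its Theorem 1, without differentiating the update. The update converges uniformly to the population EM map, and by Jensen's inequality that map shrinks the Kullback–Leibler divergence from the true value by a fixed factor. These two facts suffice, and neither requires the starting value to be near the truth. We then obtain convergence for fixed $n$ and the other asymptotic conclusions of [2].

The descent inequality for EM is classical. It goes back to Csiszár and Tusnády [9] (see also [10]), and the derivation by Jensen's inequality appears, for example, in [11]. Geometric rates for EM in Kullback–Leibler divergence are studied in [12]. Sample iterations are treated as perturbed population iterations in [13], and large-sample variational updates are related to divergence minimisation in [14]. Our contribution is to apply these ideas to the exact variational iteration. Everything that we need from them is proved below.

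## 2 The model and the variational iteration

Let $p_1,\dots,p_m$ be known densities, and write $p_u=\sum_s u_sp_s$ for $u\in\mathbb R^m$. A vector is called *positive* if all its coordinates are positive. The observations $y_1,y_2,\dots$ are independent with density $p_{\Theta^*}$, where $\Theta^*$ is a positive probability vector. The prior for the mixing coefficients is the Dirichlet distribution $\mathcal D(a_1,\dots,a_m)$, with all $a_s>0$.

We take the $p_s$ to be linearly independent. This is implicit in [2], where the matrix $\Psi$ in (4) below is taken to be positive definite. It cannot be dropped, since otherwise values arbitrarily near $\Theta^*$ give the data the same distribution.

Given the current iterate $\Theta=(\theta_1,\dots,\theta_m)$, the variational posterior for the coefficients is $\alpha\sim\mathcal D(\{a_s+n\theta_s\}_{s=1}^m)$. Observation $i$ is then allocated to component $s$ with probability proportional to $p_s(y_i)\exp\mathbb E\log\alpha_s$, and these probabilities are averaged over $i$ to give the next iterate.

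Up to a term that does not depend on $s$, we have $\mathbb E\log\alpha_s=\psi(a_s+n\theta_s)$, where $\psi$ is the digamma function. The iteration of [2] is therefore

$$
\Theta^{(k+1)}=\Phi_n(\Theta^{(k)}),\qquad \Phi_n=M_n\circ\phi, \tag{1}
$$

where

$$
M_n^s(u)=\frac1n\sum_{i=1}^n\frac{u_sp_s(y_i)}{p_u(y_i)},\qquad \phi_s(\Theta)=\frac1n\exp\psi(a_s+n\theta_s). \tag{2}
$$

As $x\to\infty$, $\psi(x)=\log x+O(1/x)$ and $x\psi'(x)\to1$ [15, 6.3.18 and 6.4.12]. The first of these facts gives

$$
\phi(\Theta)=\Theta+O(1/n), \tag{3}
$$

uniformly on compact sets of positive vectors. The second is needed only in Section 4.

## 3 Convergence of the iteration to the true value

For a mixture whose true coefficients form a positive probability vector $\eta$, define the population EM map $M$ and the matrix $\Psi$ by

$$
M^s(u)=\int\frac{u_sp_s}{p_u}\,p_\eta,\qquad \Psi_{st}=\int\frac{p_sp_t}{p_\eta}, \tag{4}
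$$

with integrals taken over $\{p_\eta>0\}$. For positive $u$, $M(u)$ is a positive probability vector. In our model $\eta=\Theta^*$, and $\Psi$ is positive definite because $x^T\Psi x=\int p_x^2/p_\eta$.

For positive numbers $a,b$ and positive vectors $\eta,u$, put

$$
d(a,b)=a\log\frac ab-a+b=\int_a^b\frac{x-a}{x}\,dx,\qquad K(\eta,u)=\sum_{s=1}^m d(\eta_s,u_s).
$$

On probability vectors, $K$ is the Kullback–Leibler divergence. Bounding the denominator in the integral gives

$$
\frac{(b-a)^2}{2\max(a,b)}\le d(a,b)\le\frac{(b-a)^2}{2\min(a,b)}. \tag{5}
$$

**Lemma 1.** *Let $p_1,\dots,p_m$ be probability densities on any measure space, and let $\eta$ be a positive probability vector. Define $M$ and $\Psi$ by (4), and let $\sigma$ be the smallest eigenvalue of $\Psi$. If $\eta,u\in[\delta,1/\delta]^m$ with $0<\delta<1$, then*

$$
K(\eta,M(u))\le(1-\delta^3\sigma)\,K(\eta,u).
$$

*Proof.* Jensen's inequality for the density $p_s$ gives

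$$
\log\frac{M^s(u)}{u_s}=\log\int p_s\frac{p_\eta}{p_u}\ \ge\ \int p_s\log\frac{p_\eta}{p_u}.
$$

Multiply by $\eta_s$, sum over $s$, and add $\sum_su_s-1=\int(p_u-p_\eta)$ to both sides. The result is

$$
K(\eta,u)-K(\eta,M(u))\ge\int d(p_\eta,p_u). \tag{6}
$$

Since $\max(p_\eta,p_u)\le p_\eta/\delta^2$, the two halves of (5) give

$$
\int d(p_\eta,p_u)\ge\frac{\delta^2}{2}\int\frac{p_{u-\eta}^2}{p_\eta}\ge\frac{\delta^2\sigma}{2}\|u-\eta\|^2\ge\delta^3\sigma K(\eta,u).\qquad\square
$$

Fix any $R>0$, and let

$$
C=\{\Theta\text{ positive}:K(\Theta^*,\Theta)\le R\}.
$$

The function $d(a,\cdot)$ is convex and tends to infinity at $0$ and at $\infty$, so $C$ is a compact convex neighbourhood of $\Theta^*$. For large $R$ it contains any prescribed compact set of positive vectors. Choose $\delta$ so that $C$ lies in the interior of $Q=[\delta,1/\delta]^m$, and let $\lambda=1-\delta^3\sigma<1$ be the factor that Lemma 1 gives for our model.

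**Theorem 1.** *With probability 1 there is a sequence $\varepsilon_n\to0$ such that, for all large $n$, $\Phi_n$ maps $C$ into itself and, for every $\Theta^{(1)}\in C$ and $k\ge0$,*

$$
K(\Theta^*,\Theta^{(k+1)})\le\lambda^kR+\frac{\varepsilon_n}{1-\lambda}. \tag{7}
$$

*In particular, uniformly over starting values in $C$,*

$$
\lim_{n\to\infty}\ \limsup_{k\to\infty}\|\Theta^{(k)}-\Theta^*\|=0. \tag{8}
$$

*Proof.* By (3) and the strong law of large numbers, with probability 1, $\Phi_n\to M$ uniformly on $C$ (see the Appendix). Lemma 1 shows that $M(C)\subset C$, and $K(\Theta^*,\cdot)$ is uniformly continuous on $Q$. Hence there are $\varepsilon_n\to0$ such that, for large $n$ and all $\Theta\in C$,

$$
K(\Theta^*,\Phi_n(\Theta))\le K(\Theta^*,M(\Theta))+\varepsilon_n\le\lambda K(\Theta^*,\Theta)+\varepsilon_n.
$$

Once $\varepsilon_n\le(1-\lambda)R$, the right-hand side is at most $R$, so $\Phi_n(C)\subset C$. Iterating gives (7). Finally, (5) shows that $\|\Theta-\Theta^*\|^2\le2K(\Theta^*,\Theta)/\delta$ on $C$, which gives (8). $\square$

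*Remark 1.* Theorem 1 of [2] is assertion (8) for starting values sufficiently near $\Theta^*$, so its proof is now complete. Since $R$ is arbitrary, we also cover the initialisation proposed in [2], namely $\Theta^{(1)}=M_n(a_1,\dots,a_m)$. This has a positive limit, but that limit need not be near $\Theta^*$.

## 4 The limit of the iteration and its distance from the MLE

Assertion (8) leaves open whether the iterates converge when $n$ is held fixed. Lemma 1 settles this too, because a fixed point of $\Phi_n$ is exactly the true parameter of a mixture defined on the sample.

**Theorem 2.** *Let $\lambda<\kappa<1$. With probability 1, for all large $n$, $\Phi_n$ has a fixed point $\hat\Theta^n\in C$ such that*

$$
K(\hat\Theta^n,\Phi_n(\Theta))\le\kappa K(\hat\Theta^n,\Theta)\qquad(\Theta\in C). \tag{9}
$$

*It is the only fixed point in $C$, the iterates converge to it geometrically from every starting value in $C$, and $\hat\Theta^n\to\Theta^*$.*

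*Proof.* The continuous map $\Phi_n$ sends the compact convex set $C$ into itself, so by Brouwer's theorem it has a fixed point $\hat\Theta=\hat\Theta^n$ there. By (7), $\hat\Theta\to\Theta^*$.

Put $v=\phi(\hat\Theta)=\hat\Theta+O(1/n)$. Then $p_v/p_{\Theta^*}\to1$ uniformly. The strong law for the bounded variables $(p_sp_t/p_{\Theta^*}^2)(y_i)$ therefore gives

$$
\Psi_n:=\left(\frac1n\sum_{i=1}^n\frac{p_s(y_i)p_t(y_i)}{p_v(y_i)^2}\right)_{s,t}\longrightarrow\Psi. \tag{10}
$$

The fixed-point equation $M_n(v)=\hat\Theta$ says that each

$$
\hat p_s(i)=\frac{v_sp_s(y_i)}{n\hat\theta_sp_v(y_i)},\qquad i=1,\dots,n,
$$

is a probability density on $\{1,\dots,n\}$. The mixture $\sum_s\hat\theta_s\hat p_s$ is the uniform density $1/n$. For this mixture, with $\eta=\hat\Theta$, the quantities in (4) are

$$
\hat M(w)=M_n(u)\ \text{ when } w_s=\frac{\hat\theta_su_s}{v_s},\qquad \hat\Psi_{st}=\frac{v_sv_t}{\hat\theta_s\hat\theta_t}(\Psi_n)_{st}\to\Psi_{st}.
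$$

Take $u=\phi(\Theta)$ with $\Theta\in C$. Then $w=\Theta+O(1/n)$ lies in $Q$ for large $n$, and Lemma 1 gives

$$
K(\hat\Theta,\Phi_n(\Theta))\le(\lambda+o(1))\,K(\hat\Theta,w), \tag{11}
$$

uniformly in $\Theta$.

It remains to replace $w$ by $\Theta$. We have $w_s=h(\theta_s)$, where

$$
h(x)=\hat\theta_s\exp\{\psi(a_s+nx)-\psi(a_s+n\hat\theta_s)\}.
$$

Uniformly on $[\delta,1/\delta]$, $h(x)/x\to1$ and $h'(x)=n\psi'(a_s+nx)h(x)\to1$. Since $h(\hat\theta_s)=\hat\theta_s$, it follows that $h(x)-\hat\theta_s=(1+o(1))(x-\hat\theta_s)$. Hence, uniformly in $\Theta$,

$$
d(\hat\theta_s,w_s)=\int_{\hat\theta_s}^{\theta_s}\frac{h(x)-\hat\theta_s}{h(x)}\,h'(x)\,dx=(1+o(1))\,d(\hat\theta_s,\theta_s).
$$

Summing over $s$ and using (11) proves (9). Uniqueness and geometric convergence follow from (9) and (5). $\square$

The variational Bayes estimator $\tilde\Theta^n$ is the mean of $\mathcal D(\{a_s+n\hat\theta_s^n\}_{s=1}^m)$, so $\tilde\Theta^n=\hat\Theta^n+O(1/n)$. Let $\bar\Theta^n$ be a maximum likelihood estimator (MLE), that is, any maximiser of the likelihood over the closed simplex. We do not need to know in advance that it is consistent.

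**Proposition 1.** *With probability 1, both $\hat\Theta^n$ and $\tilde\Theta^n$ equal $\bar\Theta^n+O(1/n)$.*

*Proof.* Keep $v=\phi(\hat\Theta)$, and put $z_i=p_{\bar\Theta}(y_i)/p_v(y_i)$. For large $n$ we have $v\in Q$, so $0<z_i\le1/\delta$. The fixed-point equation, and comparison of the likelihoods of $\bar\Theta$ and $v/\sum_sv_s$, give respectively

$$
\frac1n\sum_iz_i=\sum_s\frac{\bar\theta_s\hat\theta_s}{v_s},\qquad -\frac1n\sum_i\log z_i\le\log\sum_sv_s\le\sum_sv_s-1.
$$

Using (5) and $\sum_s\bar\theta_s=\sum_s\hat\theta_s=1$, we obtain

$$
\frac\delta2(\bar\Theta-v)^T\Psi_n(\bar\Theta-v)\le\frac1n\sum_id(1,z_i)\le\sum_s\frac{(\bar\theta_s-v_s)(\hat\theta_s-v_s)}{v_s}.
$$

By (10), the left-hand side is eventually at least $\delta\sigma\|\bar\Theta-v\|^2/4$. The right-hand side is at most $\|\bar\Theta-v\|\,\|\hat\Theta-v\|/\delta$. As $\hat\Theta-v=O(1/n)$, it follows that $\bar\Theta-v=O(1/n)$. $\square$

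## 5 The limiting form of the variational posterior

For completeness we recover the two remaining conclusions of [2], by standard arguments. Fix a data sequence for which the preceding results hold, and put $b_s=a_s+n\hat\theta_s^n$.

A draw from the variational posterior can be written as $\alpha_s=G_s/\sum_tG_t$, where the $G_s$ are independent Gamma$(b_s,1)$ variables. The variables $Z_s=(G_s-b_s)/\sqrt n$ converge in distribution to independent $\mathcal N(0,\theta_s^*)$ variables, and $\sum_tG_t/n\to1$ in probability. Moreover,

$$
\sqrt n(\alpha_s-\tilde\theta_s^n)=\frac{n}{\sum_tG_t}\Big(Z_s-\tilde\theta_s^n\sum_tZ_t\Big).
$$

By Proposition 1 we may centre at $\bar\Theta^n$ instead. The first $m-1$ coordinates of $\sqrt n(\alpha-\bar\Theta^n)$ are therefore asymptotically $\mathcal N(0,\Lambda)$, where $\Lambda_{st}=\theta_s^*\mathbf 1_{\{s=t\}}-\theta_s^*\theta_t^*$.

Next, (6) implies $\int d(p_{\Theta^*},p_u)\le K(\Theta^*,u)$. Put $u=\Theta^*+tx$, divide by $t^2/2$, and let $t\to0$. By (5),

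$$
\int\frac{p_x^2}{p_{\Theta^*}}\le\sum_{s=1}^m\frac{x_s^2}{\theta_s^*}.
$$

When $x_m=-\sum_{s<m}x_s$, the left-hand side is the quadratic form of the Fisher information $\mathcal I$ for $(\theta_1,\dots,\theta_{m-1})$, and the right-hand side is that of $\Lambda^{-1}$. Thus $\Lambda\le\mathcal I^{-1}$, which is the sense in which variational interval estimates are too narrow.

## 6 Conclusion

The convergence theorem of Wang and Titterington follows from Jensen's inequality and uniform convergence of the update itself. The Jacobian, its limit, its spectral bounds and the Taylor remainder are all avoided, and the restriction to nearby starting values goes with them. The argument uses the linearity of $p_u$ in $u$, so it does not directly cover the mixtures with unknown components treated in [5, 6].

## Appendix

We verify that, with probability 1, $\Phi_n\to M$ uniformly on compact sets of positive vectors. The summands in (2) lie in $[0,1]$, so with probability 1 the strong law gives $M_n(u)\to M(u)$ for all positive rational $u$.

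If $\rho^{-1}\le u_s/v_s\le\rho$ for every $s$, then replacing $v$ by $u$ changes each summand by a factor between $\rho^{-2}$ and $\rho^2$. Hence

$$
|M_n^s(u)-M_n^s(v)|\le\rho^2-1,
$$

and the same bound holds for $M$. These maps are thus equicontinuous, so their convergence on a dense set implies uniform convergence on compact sets. The same bound and (3) give $\Phi_n-M_n\to0$ uniformly on such sets.
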